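# On the Number of Graph Neural Networks Needed to Solve Mixed-Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can predict optimal solutions of unfoldable mixed-integer linear programs (MILPs) on any finite dataset, and on infinite datasets up to an exceptional set of small measure. We ask how many GNNs are needed so that, on *every* instance of a compact set, one of them outputs a near-optimal solution. For unfoldable MILPs with $m$ constraints and $n$ bounded variables, $d$ of them integer, the answer is $1$ for $d=0$, $2$ for $d=1$, and $(1+o(1))mn$ for every $d\ge2$. The lower bound holds for all continuous equivariant architectures. We then show that random features help even on unfoldable instances. The number of random feature vectors needed is $\min\{2^d,(1+o(1))mn\}$, provided that $\log(mn)=o(\min\{m,n\})$. This number also determines the best worst-case failure probability of every larger pool of feature vectors.

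## 1. Introduction

An MILP can be encoded as a bipartite graph and processed by a GNN [9]. One use of such a network is to guess a solution. A guess is cheap to evaluate, so it is common to produce several and keep the best [10, 11].

Chen, Liu, Wang, Lu and Yin [1], extending their work on linear programs [2], gave this approach a theoretical basis. They call an MILP *unfoldable* if the Weisfeiler–Lehman (WL) test separates all its vertices. They prove that one GNN approximates an optimal solution of such MILPs outside a set of arbitrarily small measure. For foldable MILPs they append random features, and they leave open the trade-off between sharing one feature vector and sampling many.

Later guarantees for discontinuous targets also allow an exceptional set. This is the case for mixed-integer quadratic programs [3] and for general measurable targets with random features [7]. The negative results and remedies in [1, 4, 5, 6] concern vertices or instances that message passing does not separate. It is therefore natural to expect that nothing goes wrong once the WL test succeeds. We test this expectation with two questions.

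> **(Q1)** How many GNNs are needed so that one of them solves each MILP in a compact set of unfoldable instances?
>
> **(Q2)** How many random feature vectors does one GNN need so that one of them succeeds on each MILP in a compact set?

The closest earlier work is that of Dym, Lawrence and Siegel [8]. They show that point clouds have no continuous canonical ordering, even when the points are distinct, and they construct continuous weighted frames as a substitute. This does not answer (Q1), because solving an MILP does not require ordering its vertices. With two binary variables, it may require only a choice between them.

Counting continuous branches of a solution map goes back to Schwarz [12] and Smale [13]; see also Farber [14]. Our upper bounds adapt covering arguments of Ostrand [15] and the parity argument of Doignon [16]. Our main lower bound borrows a power-of-two computation with Stiefel–Whitney classes from the theory of $k$-regular maps [17, 18]. To our knowledge, neither question has been studied for MILPs.

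**Our contributions.**

- (Unfoldable MILPs) The answer to (Q1) is $1$ with no integer variable, $2$ with one, and $(1+o(1))mn$ with two or more.
- (Embedding dimension) A continuous equivariant model needs $(1-o(1))mn$ output coordinates *per variable* merely to tell two given variables apart on a certain compact set of unfoldable MILPs. Depth and hidden width do not affect this bound.
- (Random features) With $d$ integer variables, the answer to (Q2) is exactly $2^d$ until $2^d$ reaches about $mn$, and it is $(1+o(1))mn$ from then on. In the first regime, the best worst-case failure probability with a pool of $K\ge2^d$ vectors is exactly $(2^d-1)/K$.

Section 2 fixes the setting, and Section 3 gives a small example. Sections 4 and 5 answer (Q1) and (Q2), and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. Preliminaries

### 2.1. MILPs and foldability

An instance $\theta=(A,b,\circ,c,l,u,I)$ is the problem
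$$\min_{x\in\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad l\le x\le u,\quad x_j\in\mathbb Z\ \ (j\in I),$$
where $A\in\mathbb R^{m\times n}$ and $\circ\in\{\le,=,\ge\}^m$. As for the solution mapping in [1], the bounds $l,u$ are finite.

Let $\mathcal D$ be the set of feasible instances with $|I|=d$, and let $\Phi_{\rm obj}$ denote the optimal value. Topologically, $\mathcal D$ is a finite disjoint union, indexed by $(\circ,I)$, of subsets of $\mathbb R^\Delta$, where
$$\Delta=mn+m+3n.$$

Row $i$ has feature $(b_i,\circ_i)$, and column $j$ has feature $(c_j,l_j,u_j,\mathbb 1_{j\in I})$. A partition of the rows and of the columns is *stable* if members of a class have equal features and each resulting block of $A$ has constant row sums and constant column sums. An instance is *unfoldable* if only the partition into singletons is stable [1, Definition A.1]. Let $\mathcal U\subset\mathcal D$ be the set of unfoldable instances.

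The group $\Gamma=S_m\times S_n$ acts on instances by relabeling, and on $\mathbb R^n$ through $S_n$. It acts freely on $\mathcal U$, because the orbits of a stabilizer form a stable partition.

### 2.2. Graph neural networks

We use the GNNs of [1] with one real output per variable. They are continuous equivariant maps $\theta\mapsto F(\theta)\in\mathbb R^n$. A network with $K$ output heads counts as $K$ GNNs.

A GNN *with random features* also receives a vector $\omega$, drawn uniformly from $\Omega=[0,1]^m\times[0,1]^n$, and is equivariant in $(\theta,\omega)$. Let $\Omega^*$ consist of those $\omega$ with no repeated entry on either side. Apart from continuity and equivariance, we use only the following fact.

**Theorem 2.1** ([1, Lemma A.9, Theorem A.10 and Appendix B]). *Let $Y$ be a compact $\Gamma$-invariant subset of $\mathcal U$. Every continuous equivariant map $Y\to\mathbb R^n$ is a uniform limit of GNNs. The same holds for compact invariant $Y\subset\mathcal D\times\Omega^*$ and GNNs with random features.*

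### 2.3. Solving a set of MILPs

Let $\operatorname{viol}_\theta(x)\ge0$ be the largest violation by $x$ of a constraint or bound of $\theta$. We call $x$ a *$\delta$-solution* of $\theta$ if
$$\operatorname{viol}_\theta(x)<\delta,\qquad \operatorname{dist}(x_j,\mathbb Z)<\delta\ \ (j\in I),\qquad c^\top x<\Phi_{\rm obj}(\theta)+\delta .$$

Along a convergent sequence of instances, optimal solutions are bounded, and their limit points are feasible for the limit instance. Hence $\Phi_{\rm obj}$ is lower semicontinuous. It follows that
$$\mathcal S_\delta=\{(\theta,x): x\text{ is a $\delta$-solution of }\theta\}$$
is an open invariant subset of $\mathcal D\times\mathbb R^n$.

Maps $F_1,\dots,F_K$ *solve* $(X,\delta)$ if, for each $\theta\in X$, some $F_k(\theta)$ is a $\delta$-solution of $\theta$.

**Revisiting questions (Q1) and (Q2).** The two questions ask for the following numbers.

- $\kappa(m,n,d)$ is the least $K$ such that, for every compact $X\subset\mathcal U$ and every $\delta>0$, some $K$ GNNs solve $(X,\delta)$.
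- $\kappa^R(m,n,d)$ is the least $K$ such that, for every compact $X\subset\mathcal D$, every $\delta>0$ and almost every *pool* $(\omega_1,\dots,\omega_K)\in\Omega^K$, there is a GNN $F$ with random features for which $F(\cdot,\omega_1),\dots,F(\cdot,\omega_K)$ solve $(X,\delta)$.

In the second definition the pool is drawn before the network is chosen. The experiments of [1] use such a pool with $K=1$. Throughout, $\mu=\min\{m,n\}$ and logarithms are to base two.

## 3. GNNs May Fail on Unfoldable MILPs

Let $m\ge3$. For a unit vector $y\in\mathbb R^{m-1}$, let $\theta_y$ be the problem
$$\min\ 0\quad\text{s.t.}\quad x_1+x_2=1,\quad y_i(x_1-x_2)\le i+1\ \ (1\le i<m),\quad x\in\{0,1\}^2 .$$
All these problems have the same two solutions. They are unfoldable, because the rows have distinct features and a row with $y_i\ne0$ separates the two columns.

**Lemma 3.1.** *No $m-2$ GNNs solve this family with $\delta=1/3$.*

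*Proof.* Exchanging the variables turns $\theta_y$ into $\theta_{-y}$. By equivariance,
$$y\mapsto\big(F_k(\theta_y)_1-F_k(\theta_y)_2\big)_{k\le m-2}$$
is a continuous odd map $S^{m-2}\to\mathbb R^{m-2}$. By the Borsuk–Ulam theorem it has a zero, where every output satisfies $x_1=x_2$. If also $|x_1+x_2-1|<1/3$, then $|x_1-1/2|<1/6$, so $\operatorname{dist}(x_1,\mathbb Z)>1/3$. ∎

The foldable instance at $y=0$ does not belong to the family. It causes the failure because the family surrounds it.

## 4. Ensembles for Unfoldable MILP Problems

The following theorem answers (Q1). Put $\rho=\sqrt{(\log\mu)/\mu}$.

**Theorem 4.1.** *For all $m,n\ge1$, we have $\kappa(m,n,0)=1$ and $\kappa(m,n,1)=2$. If $\mu\ge16$ and $2\le d\le n$, then*
$$(1-6\rho)\,mn<\kappa(m,n,d)\le mn+m+3n+1 .$$
*In particular, $\kappa(m,n,d)=(1+o(1))mn$ as $\mu\to\infty$, uniformly in $d\ge2$.*

Thus two integer variables are asymptotically as demanding as $n$ of them. The lower bound follows from a statement that does not depend on the architecture.

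**Theorem 4.2.** *Let $\mu\ge16$ and $2\le d\le n$. There is a compact set $X\subset\mathcal U$ with the following properties.*

1. *All instances in $X$ have the same sparsity pattern and contain the constraint $x_1+x_2=1$ with $x_1,x_2$ binary.*
2. *Let $E:\mathcal U\to(\mathbb R^K)^n$ be equivariant, with continuous restriction to $X$. If $K\le(1-6\rho)mn$, then $E(\theta)_1=E(\theta)_2$ for some $\theta\in X$.*

This covers higher-order GNNs and equivariant transformers. The two embeddings coincide exactly, so no rounding or decoding rule applied to each variable's embedding can repair the output. The upper bound in Theorem 4.1 shows that the threshold is asymptotically sharp.

Lemma 3.1 gains one dimension per constraint, whereas Theorem 4.2 gains one for almost every matrix entry. The idea is to make $x_1$ and $x_2$ differ only through rows that are themselves hard to tell apart. Those rows come in large symmetric groups, and their symmetry is broken only by the rest of the matrix.

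## 5. Smaller Ensembles via Random Features

We now answer (Q2). Put $\sigma=\mu^{-1/3}+\log(mn)/\mu$.

**Theorem 5.1.** *For all $m,n\ge1$ and $0\le d\le n$,*
$$\min\{2^d,\ (1-10\sigma)mn\}\ \le\ \kappa^R(m,n,d)\ \le\ \min\{2^d,\ mn+m+3n+1\}.$$
*In particular, $\kappa^R(m,n,d)=2^d$ whenever $2^d\le(1-10\sigma)mn$.*

With two integer variables, four feature vectors replace about $mn$ networks. Random features are therefore useful even when the WL test already separates every vertex.

The bound $2^d$ holds for general integer variables, however large their ranges. After a strongly convex perturbation, the best integer assignments have distinct parities.

The lower bound uses only continuity. With too few outputs, there is an instance on which every output has $\ell_\infty$-distance at least $1/2$ from every feasible point. This bound concerns networks that output the candidate solutions themselves, and a subsequent discrete search can escape it.

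The same number governs all larger pools.

**Theorem 5.2.** *Write $\kappa^R=\kappa^R(m,n,d)$ and let $K\ge\kappa^R$.*

1. *For every compact $X\subset\mathcal D$, every $\delta>0$ and almost every pool of size $K$, there is a GNN $F$ with random features such that, for each $\theta\in X$, at most $\kappa^R-1$ of the outputs $F(\theta,\omega_k)$ fail to be $\delta$-solutions.*
2. *For some such $X$ and $\delta$, every pool and every $F$ have at least $\kappa^R-1$ failures on some $\theta\in X$.*

If one vector is chosen uniformly from the pool at test time, the best worst-case failure probability is therefore exactly $(\kappa^R-1)/K$. This settles the representation side of the trade-off raised in [1]. With fresh features, the failure probability can be made arbitrarily small on every instance.

**Theorem 5.3.** *For every compact $X\subset\mathcal D$ and all $\epsilon,\delta>0$, there is a GNN $F$ with random features such that*
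$$\mathbb P_\omega\big(F(\theta,\omega)\text{ is a $\delta$-solution of }\theta\big)>1-\epsilon\qquad\text{for all }\theta\in X.$$

Here the solution must be allowed to depend on $\omega$. For the instance $\theta_0$ of Section 3, equivariance makes outputs near $(1,0)$ and near $(0,1)$ equally likely. So the single-valued guarantee of [1, Theorem 5.3] cannot extend to all foldable instances.

## 6. Conclusion

Unfoldability lets a GNN solve almost all instances of a compact set, but not all of them. Removing the exceptional set takes $(1+o(1))mn$ networks in the worst case, as soon as there are two integer variables. Random features reduce the number of candidates to at most $2^d$.

These are worst-case statements about representation, and we report no experiments. The hard instances are easy for a solver, and the upper bounds do not control the size of the networks. It would be useful to determine the corresponding numbers for structured families such as set covering.

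## References

[1] Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin, *On representing mixed-integer linear programs by graph neural networks*, arXiv:2210.10759.

[2] Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin, *On representing linear programs by graph neural networks*, arXiv:2209.12288.

[3] Z. Chen, X. Chen, J. Liu, X. Wang, W. Yin, *Expressive power of graph neural networks for (mixed-integer) quadratic programs*, arXiv:2406.05938.

[4] Q. Chen et al., *When GNNs meet symmetry in ILPs: an orbit-based feature augmentation approach*, arXiv:2501.14211.

[5] Q. Han et al., *Feature augmentation of GNNs for ILPs: local uniqueness suffices*, arXiv:2509.21000.

[6] M. A. Jahin, C. A. Knoblock, J. Pujara, *A Weisfeiler-Leman characterization of global-attention graph transformers for mixed-integer linear programs*, arXiv:2607.17570.

[7] L. Gonon, T. Meyer-Brandis, N. Weber, *Universality and approximation rates of graph neural networks with random features*, arXiv:2607.26699.

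[8] N. Dym, H. Lawrence, J. W. Siegel, *Equivariant frames and the impossibility of continuous canonicalization*, ICML 2024.

[9] M. Gasse, D. Chételat, N. Ferroni, L. Charlin, A. Lodi, *Exact combinatorial optimization with graph convolutional neural networks*, NeurIPS 2019.

[10] V. Nair et al., *Solving mixed integer programs using neural networks*, arXiv:2012.13349.

[11] Z. Li, Q. Chen, V. Koltun, *Combinatorial optimization with graph convolutional networks and guided tree search*, NeurIPS 2018.

[12] A. S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. (2) 55 (1966).

[13] S. Smale, *On the topology of algorithms, I*, J. Complexity 3 (1987).

[14] M. Farber, *Instabilities of robot motion*, Topology Appl. 140 (2004).

[15] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc. 71 (1965).

[16] J.-P. Doignon, *Convexity in cristallographical lattices*, J. Geom. 3 (1973).

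[17] F. R. Cohen, D. Handel, *$k$-regular embeddings of the plane*, Proc. Amer. Math. Soc. 72 (1978).

[18] M. E. Chisholm, *$k$-regular mappings of $2^n$-dimensional Euclidean space*, Proc. Amer. Math. Soc. 74 (1979).

[19] P. Hrubeš, N. Talebanfard, *On the extension complexity of polytopes separating subsets of the Boolean cube*, Discrete Comput. Geom. (2023).

[20] R. Engelking, *Dimension Theory*, North-Holland, 1978.

[21] D. Husemoller, *Fibre Bundles*, 3rd ed., Springer, 1994.

[22] B. Knaster, C. Kuratowski, S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe*, Fund. Math. 14 (1929).

## Appendix A. Proofs for Section 4

### A.1. Upper bounds

We first construct a distribution on $\delta$-solutions that has small support and varies continuously with the instance. The networks will approximate its quantiles. Fix $\delta>0$ and a compact $X\subset\mathcal D$.

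**Definition A.1.** A *mixture of order $\nu$* on $X$ is a finite family $(\varphi_a,x^a)_{a=1}^N$ such that:

- the functions $\varphi_a:X\to[0,1]$ are continuous and sum to $1$;
- at most $\nu$ of them are nonzero at any point;
- each $x^a:\{\varphi_a>0\}\to\mathbb R^n$ is continuous and has graph in $\mathcal S_\delta$.

The mixture is *equivariant* if $X$ and all $\varphi_a$ are invariant and all $x^a$ are equivariant.

**Lemma A.2.** *Given a mixture of order $\nu$ and any $K\ge1$, there are compact sets $C_1,\dots,C_K\subset X$ and continuous maps $\Psi_k:C_k\to\mathbb R^n$ with graphs in $\mathcal S_\delta$, such that each $\theta\in X$ lies outside at most $\nu-1$ of the $C_k$. For an equivariant mixture, $C_k$ is invariant and $\Psi_k$ is equivariant.*

*Proof.* Put $S_a=\varphi_1+\dots+\varphi_a$ and $S_0=0$. Fix disjoint closed intervals $J_1,\dots,J_K\subset(0,1)$ of positive length, and let
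$$C_{k,a}=\{\theta\in X: J_k\subset[S_{a-1}(\theta),S_a(\theta)]\}.$$
For fixed $k$, these sets are compact and disjoint, and $C_{k,a}\subset\{\varphi_a>0\}$. Put $C_k=\bigcup_aC_{k,a}$, and define $\Psi_k=x^a$ on $C_{k,a}$.

The sums $S_a(\theta)$ take at most $\nu-1$ distinct values in $(0,1)$. We have $\theta\in C_k$ unless $J_k$ contains one of these values. The construction preserves invariance and equivariance. ∎

**Lemma A.3.** *$X$ has a mixture of order $\Delta+1$. If $X\subset\mathcal U$ is invariant, the mixture can be chosen equivariant.*

*Proof.* Let $\Gamma'$ be the trivial group in the first case and $\Gamma$ in the second. It acts freely on $X$. For $\theta\in X$, choose an optimal solution $x^*$. Since $\mathcal S_\delta$ is open, $\theta$ has an open neighborhood $O$ in $X$, with disjoint $\Gamma'$-translates, on which $x^*$ is a $\delta$-solution. Assigning $\gamma x^*$ to the points of $\gamma O$ gives a continuous $\Gamma'$-equivariant choice of $\delta$-solutions on $\Gamma'O$.

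The sets $\Gamma'O$ induce an open cover of the compact metrizable space $X/\Gamma'$. This space is a finite union of compact sets that embed in $\mathbb R^\Delta$. By the closed sum theorem [20], its covering dimension is at most $\Delta$. Hence the cover has a finite open refinement in which every point belongs to at most $\Delta+1$ sets. Pull back a subordinate partition of unity, and restrict the choices above. ∎

**Lemma A.4.** *$X$ has a mixture of order $2^d$. If $d\le1$ and $X$ is invariant, the mixture can be chosen equivariant.*

*Proof.* Choose an integer $R\ge1$ such that all bounds occurring in $X$ lie in $[-R,R]$. Put $B=[-R,R]^n$, and let $M$ bound $|c^\top x|$ on $X\times B$. Define
$$f_\theta(x)=c^\top x+\Lambda\operatorname{viol}_\theta(x)+\eta\|x\|_2^2,\qquad \Lambda=\frac{2M+\delta}{\delta},\qquad\eta=\frac{\delta}{nR^2+1}.$$
This function is strictly convex in $x$.

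List $I$ in increasing order. For $z\in\{-R,\dots,R\}^d$, let $x^z(\theta)$ be the unique minimizer of $f_\theta$ on $\{x\in B:x_I=z\}$, and let $v_z(\theta)$ be the minimum. Both are continuous in $\theta$, by compactness and uniqueness.

Put $v=\min_zv_z$. Evaluating $f_\theta$ at an optimal solution gives $v\le\Phi_{\rm obj}+\eta nR^2$. Call $z$ *active* at $\theta$ if $v_z<v+\eta$. For active $z$ we have $f_\theta(x^z)<\Phi_{\rm obj}+\delta$, and therefore
$$c^\top x^z<\Phi_{\rm obj}+\delta,\qquad \Lambda\operatorname{viol}_\theta(x^z)<2M+\delta .$$
So $x^z$ is a $\delta$-solution.

Suppose that distinct active $z,z'$ are congruent modulo $2$. Then $(z+z')/2$ is integral and $\|x^z-x^{z'}\|_2\ge2$. Strong convexity gives
$$v\le f_\theta\Big(\frac{x^z+x^{z'}}2\Big)\le\frac{v_z+v_{z'}}2-\frac\eta4\|x^z-x^{z'}\|_2^2<v,$$
a contradiction. Hence at most $2^d$ vectors are active.

Take $\varphi_z$ proportional to $\max\{v+\eta-v_z,0\}$. If $d\le1$, the ordering of $I$ plays no role, so $v_z$ is invariant and $x^z$ is equivariant. ∎

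### A.2. Proof of Theorem 4.2

**Step 1: sizes.** Let $q=2^p$ be the largest power of two not exceeding $1/\rho$. Since $\mu\ge16$, we have $q\ge2$ and $p+2\le\log\mu$. Consequently
$$(p+2)q\le\rho\mu,\qquad 1/q<2\rho\le1 .$$
Put
$$g=\lfloor(m-1)/q\rfloor-p\ge1,\qquad n'=n-2-pq\ge q.$$

Let $D_1,\dots,D_h$ be the $p$ largest powers of two in the binary expansion of $gn'$, or all of them if there are fewer than $p$. Thus $h\le p$. Each term removes more than half of what remains, so $D=\sum_sD_s$ satisfies $(1-1/q)gn'\le D\le gn'$. Since $qg\ge m-(p+1)q$ and $n'\ge n-(p+1)q$, we obtain
$$(q-1)D\ \ge\ (1-2\rho)^2(1-\rho)^2mn\ \ge\ (1-6\rho)mn. \tag{A.1}$$

**Step 2: the parameter space.** Let $G=\mathbb F_2^p$, with coordinate functions $t_1,\dots,t_p$. It acts on $\mathbb R^G$ by translation. The characters $a\mapsto(-1)^{\psi(a)}$, for $\psi\in\langle t_1,\dots,t_p\rangle$, form an orthogonal basis of $\mathbb R^G$. Let $W_i$ be the span of the characters with $\psi\in t_i+\langle t_1,\dots,t_{i-1}\rangle$.

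Writing $S(\cdot)$ for the unit sphere, define
$$T_s=\prod_{i=1}^pS\big(W_i^{\oplus D_s}\big)\subset(\mathbb R^G)^{D_s},\qquad \mathcal M=T_1\times\dots\times T_h\times S\big((\mathbb R^G)^h\big).$$
A point $(Z,y)\in\mathcal M$ consists of functions $Z_s:G\to\mathbb R^{D_s}$ and $y_s:G\to\mathbb R$, for $s\le h$.

The group $G$ acts freely on $T_s$. Indeed, if $a\ne0$ and $i$ is least with $t_i(a)=1$, then $a$ acts as $-1$ on $W_i$. Let $H=G^h\times\{\pm1\}$ act on $\mathcal M$ as follows: the $s$-th copy of $G$ translates both $Z_s$ and $y_s$, and the sign multiplies $y$. This action is also free.

**Step 3: the instances.** We attach an instance $\theta(Z,y)$ to each point of $\mathcal M$. All variables have bounds $[0,1]$. They are:

- $x_1$ and $x_2$, both of cost $0$;
- for each $s\le h$, a *link set* $\{\xi_{s,a}:a\in G\}$;
- the remaining $n-2-hq\ge n'$ variables $\zeta_1,\zeta_2,\dots$.

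Give each link set, and each $\zeta_j$, its own positive cost. Declare $x_1,x_2$ integer. Place the other $d-2$ integrality conditions on whole link sets and on variables $\zeta_j$. This is possible because there are at least $q$ variables $\zeta_j$.

Fix a bijection $\beta:G\to\{1,2,4,\dots,2^{q-1}\}$. Distinct subsets of $G$ then have distinct $\beta$-sums.

The first constraint is $x_1+x_2=1$. For each $s\le h$ and $1\le r\le\lceil D_s/n'\rceil$, add a *group* of $q$ constraints, indexed by $a\in G$:
$$(2+y_s(a))x_1+(2-y_s(a))x_2+\sum_{a'\in G}\beta(a+a')\,\xi_{s,a'}+\sum_{j=1}^{n'}\big(p+1+Z_s(a)_{(r-1)n'+j}\big)\zeta_j\le b_{s,r}.$$
Coordinates of $Z_s(a)$ beyond $D_s$ are read as zero. The numbers $b_{s,r}\ge3$ are fixed and distinct.

There are at most $D/n'+h\le g+p$ groups, so we have used at most $m$ rows. Fill any unused rows with constraints $0\le b_i$, using new distinct positive numbers $b_i$.

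Every instance is feasible: set $x_1=1$ and all other variables to $0$. Since $|y_s(a)|\le1$ and $\|Z_s\|_2=\sqrt p$, the varying coefficients never vanish. Thus $X=\theta(\mathcal M)$ is compact and has property 1.

**Step 4: unfoldability.** Consider a stable partition of $\theta(Z,y)$. By the choice of features, each class with more than one member lies in a row group, in a link set, or in $\{x_1,x_2\}$. In particular the $\zeta_j$ are singletons, so rows in the same class have equal coefficients on every $\zeta_j$.

Suppose that $\xi_{s,a'}$ and $\xi_{s,a''}$ share a class. Let $C\subset G$ index a row class inside a group $(s,r)$. Equality of column sums gives
$$\sum_{a\in C}\beta(a+a')=\sum_{a\in C}\beta(a+a''),$$
so $C+a'=C+a''$. Hence, in every group $(s,r)$ and for every $a$, the rows $a$ and $a+a'+a''$ share a class. Their $\zeta$-coefficients agree, so $Z_s$ is fixed by translation by $a'+a''$. Freeness gives $a'=a''$.

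All link variables are therefore singletons. The column $\xi_{s,0}$ has distinct entries on each group $(s,r)$, so all rows are singletons. Finally, a row with $y_s(a)\ne0$ separates $x_1$ from $x_2$. Hence $X\subset\mathcal U$.

**Step 5: reduction to cohomology.** Translating $Z_s$ and $y_s$ by $a_0$ amounts to relabeling the rows of the groups $(s,r)$ and the $s$-th link set by $a_0$. This relabeling fixes $x_1$ and $x_2$. Replacing $y$ by $-y$ amounts to exchanging $x_1$ and $x_2$. Therefore
$$f(Z,y)=E(\theta(Z,y))_1-E(\theta(Z,y))_2\in\mathbb R^K$$
is $G^h$-invariant and odd in $y$.

Suppose that $f$ has no zero. Then $f/\|f\|$ induces a map $\mathcal M/H\to\mathbb{RP}^{K-1}$, which pulls the standard double cover back to $\mathcal M/G^h\to\mathcal M/H$. Let $w\in H^1(\mathcal M/H;\mathbb F_2)$ be the class of this double cover. Since $H^K(\mathbb{RP}^{K-1};\mathbb F_2)=0$, we have
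$$w^K=0. \tag{A.2}$$
We will show that this forces $K>(q-1)D$.

**Step 6: the cohomology ring.** All coefficients are in $\mathbb F_2$. We use the projective bundle formula [21, Chapter 17]: for real line bundles $L_j$ over a compact manifold $B$,
$$H^*\Big(\mathbb P\big(\textstyle\bigoplus_jL_j\big)\Big)=H^*(B)[t]\Big/\Big(\prod_j\big(t+w_1(L_j)\big)\Big),$$
where $t$ is the class of the double cover by the sphere bundle.

Let $B_i$ be the quotient of the first $i$ factors of $T_s$ by the first $i$ coordinates of $G$, so that $B_p=T_s/G$. Each $\psi\in\langle t_1,\dots,t_i\rangle$ defines a line bundle $L_\psi$ on $B_i$. The class $w_1(L_\psi)$ is additive in $\psi$, and we denote it by $\psi$ as well.

The $i$-th coordinate of $G$ acts as $-1$ on $W_i$ and trivially on the earlier factors. Thus $B_i$ is the projectivization of $\bigoplus_{\psi\in\langle t_1,\dots,t_{i-1}\rangle}L_\psi^{\oplus D_s}$ over $B_{i-1}$, and the new generator is $t_i$. By induction,
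$$R_s:=H^*(T_s/G)=\mathbb F_2[t_1,\dots,t_p]\big/\big(V_1^{D_s},\dots,V_p^{D_s}\big),\qquad V_i=\prod_{\psi\in\langle t_1,\dots,t_{i-1}\rangle}(t_i+\psi).$$
The $V_i$ are the classical Mùi invariants.

Likewise, $\mathcal M/H$ is the projectivization of a bundle over $\prod_sT_s/G$ that has one summand $L_\psi$ for each $s$ and each $\psi\in\langle t_1,\dots,t_p\rangle$. Put $\mathcal R=\bigotimes_sR_s$. Then
$$H^*(\mathcal M/H)=\mathcal R[w]\big/(P_1\cdots P_h),\qquad P_s=\prod_{\psi\in\langle t_1,\dots,t_p\rangle}(w+\psi)\in R_s[w]. \tag{A.3}$$

**Step 7: the height of $w$.** In $\mathbb F_2[t_1,\dots,t_p,w]$, put $\Pi_i(w)=\prod_{\psi\in\langle t_1,\dots,t_i\rangle}(w+\psi)$, with $\Pi_0=w$. By induction, each $\Pi_i$ is additive in $w$ and
$$\Pi_i(w)=\Pi_{i-1}(w)\,\Pi_{i-1}(w+t_i)=\Pi_{i-1}(w)^2+V_i\,\Pi_{i-1}(w).$$
Hence $\Pi_p\equiv w^q$ modulo $(V_1,\dots,V_p)$, and the term of $\Pi_p$ of lowest degree in $w$ is $V_1\cdots V_p\,w$.

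Since $D_s$ is a power of two, raising to the power $D_s$ is a ring homomorphism. In $R_s[w]$ we therefore have
$$P_s^{D_s}=w^{qD_s},\qquad P_s=e_sw+(\text{higher powers of }w), \tag{A.4}$$
where $e_s$ is the image of $V_1\cdots V_p$.

We claim that $e_s^{D_s-1}\ne0$. In the lexicographic order with $t_p>\dots>t_1$, the leading monomial of $V_i^{D_s}$ is $t_i^{2^{i-1}D_s}$. These monomials are pairwise coprime, so the $V_i^{D_s}$ form a Gröbner basis. None of these monomials divides $\prod_it_i^{2^{i-1}(D_s-1)}$, which is the leading monomial of $(V_1\cdots V_p)^{D_s-1}$. This proves the claim.

By (A.2) and (A.3), we have $w^K=Q\prod_sP_s$ for some $Q\in\mathcal R[w]$. Multiplying by $\prod_sP_s^{D_s-1}$ and using (A.4) gives
$$w^K\prod_sP_s^{D_s-1}=w^{qD}Q .$$
On the left, the coefficient of $w^{K+D-h}$ is $\bigotimes_se_s^{D_s-1}\neq0$. The right side is divisible by $w^{qD}$. Hence $K\ge(q-1)D+h$.

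By (A.1), this contradicts $K\le(1-6\rho)mn$. So $f$ has a zero, which proves property 2. ∎

### A.3. Proof of Theorem 4.1

For the upper bounds, replace $X$ by $\Gamma X$. Lemmas A.3 and A.4 give an equivariant mixture of order $\nu=\Delta+1$ in general, and of order $\nu=2^d$ when $d\le1$. Apply Lemma A.2 with $K=\nu$, so that the sets $C_k$ cover $X$.

The graph of $\Psi_k$ is a compact subset of the open set $\mathcal S_\delta$. Hence any sufficiently close uniform approximation of $\Psi_k$ also gives $\delta$-solutions on $C_k$. Theorem 2.1 provides such a GNN for each $k$.

For $d\ge2$, take $X$ from Theorem 4.2 and $\delta=1/3$. Any $K\le(1-6\rho)mn$ GNNs together form a map $E$ as in that theorem. On some instance all their outputs have $x_1=x_2$. As in Lemma 3.1, none of these outputs is a $\delta$-solution.

For $d=1$, take $A=0$, constraints $0\le i$ for $i\le m$, bounds $[0,1]$, $I=\{1\}$ and $c=(t,2,\dots,n)$ with $t\in[-1,1]$. These instances have distinct features and are unfoldable. Let $\delta<1/(2n^2+2)$. Every $\delta$-solution satisfies $tx_1<\min\{t,0\}+1/2$. A single GNN solving the family would therefore output $x_1>1/2$ at $t=-1$ and $x_1<1/2$ at $t=1$. By continuity it would output $x_1=1/2$ for some $t$, which violates the integrality tolerance. ∎

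## Appendix B. Proofs for Section 5

### B.1. Upper bounds

**Lemma B.1.** *Suppose that a compact $X\subset\mathcal D$ has a mixture of order $\nu$. Let $\Omega_1,\dots,\Omega_K\subset\Omega^*$ be compact sets whose translates $\gamma\Omega_k$, for $\gamma\in\Gamma$ and $k\le K$, are pairwise disjoint. Then there is a GNN $F$ with random features with the following property. For each $\theta\in X$, and for all but at most $\nu-1$ indices $k$, the output $F(\theta,\omega)$ is a $\delta$-solution for every $\omega\in\Omega_k$.*

*Proof.* Take $C_k$ and $\Psi_k$ from Lemma A.2. Define
$$\Psi(\gamma\theta,\gamma\omega)=\gamma\Psi_k(\theta)\qquad(\theta\in C_k,\ \omega\in\Omega_k,\ \gamma\in\Gamma).$$
The compact sets $\gamma(C_k\times\Omega_k)$ are disjoint, so $\Psi$ is well defined, continuous and equivariant on their union. Its values are $\delta$-solutions. Theorem 2.1, together with compactness and the openness of $\mathcal S_\delta$, gives $F$. ∎

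Almost every pool consists of points of $\Omega^*$ in distinct $\Gamma$-orbits, and $\Gamma$ acts freely on $\Omega^*$. So Lemma B.1 applies almost surely with $\Omega_k=\{\omega_k\}$. Taking $K=\nu$ and using Lemmas A.3 and A.4 proves the upper bound in Theorem 5.1.

*Proof of Theorem 5.2.* Suppose that $\nu$ continuous maps solve $(X,\delta)$. Their success sets form an open cover of $X$, and a subordinate partition of unity gives a mixture of order $\nu$. By the definition of $\kappa^R$, such maps exist with $\nu=\kappa^R$. Lemma B.1 now proves part 1.

If every $(X,\delta)$ were solved by $\kappa^R-1$ continuous maps, the same argument would show that pools of size $\kappa^R-1$ suffice. This contradicts minimality. So some $(X,\delta)$ is not solved by any $\kappa^R-1$ continuous maps. For every pool and every $F$, the maps $F(\cdot,\omega_k)$ with $k<\kappa^R$ then fail together on some $\theta\in X$. ∎

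*Proof of Theorem 5.3.* Replace $X$ by $\Gamma X$, and choose $K$ with $2^d/K<\epsilon/2$. The vectors $\omega$ whose entries increase strictly on each side form a set of measure $1/|\Gamma|$ with disjoint translates. Inside this set, choose disjoint compact sets $\Omega_1,\dots,\Omega_K$, each of measure at least $(1-\epsilon/2)/(K|\Gamma|)$. Let $F$ be given by Lemmas A.4 and B.1.

Fix $\theta\in X$ and $\gamma\in\Gamma$. Since $F(\theta,\gamma\omega)=\gamma F(\gamma^{-1}\theta,\omega)$, the network succeeds on $\theta$ throughout at least $K-2^d+1$ of the sets $\gamma\Omega_k$. Summing over $\gamma$ gives a success probability of at least $(1-\epsilon/2)^2>1-\epsilon$. ∎

### B.2. The lower bound in Theorem 5.1

We may assume $10\sigma<1$. We construct many $0/1$ points, each of which is made feasible or infeasible by its own matrix entry. Dividing the binary coordinates between rows and columns is an idea from extended formulations; compare [19].

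**Step 1: sizes.** Let $2^{r_1}$ and $2^{r_2}$ be the largest powers of two not exceeding $m\mu^{-1/3}$ and $n\mu^{-1/3}$, respectively. Put
$$\ell=4\mu^{2/3}+\log(mn)+2,\qquad P=\lfloor(m-\ell)/2^{r_1}\rfloor,\qquad Q=\lfloor(n-\ell)/2^{r_2}\rfloor .$$
Then $P,Q\le2\mu^{1/3}$, while $P2^{r_1}\ge(1-5\sigma)m$ and $Q2^{r_2}\ge(1-5\sigma)n$.

If $r_1+r_2>d$, decrease $r_1$ and $r_2$ to nonnegative integers with sum $d$, keeping $P$ and $Q$ fixed. Choose a set $\mathcal T\subset[P]\times[Q]$ of size $\min\{PQ,2^{d-r_1-r_2}\}$. In either case,
$$N:=|\mathcal T|\,2^{r_1+r_2}\ge\min\{2^d,(1-10\sigma)mn\}.$$
Put $r_0=\lceil\log|\mathcal T|\rceil$, and fix an injection $\operatorname{code}:\mathcal T\to\{0,1\}^{r_0}$. Note that $r_0+r_1+r_2\le\min\{d,\log(mn)+1\}$.

**Step 2: the candidates.** Use binary vectors $z^i\in\{0,1\}^{r_i}$ for $i=0,1,2$. Add variables $\pi_{\alpha\beta}\in[0,1]$ for $(\alpha,\beta)\in\mathcal T$, and $\xi_{\beta\zeta}\in[0,1]$ for $\beta\in[Q]$ and $\zeta\in\{0,1\}^{r_2}$. In the sums below, terms with $(\alpha,\beta)\notin\mathcal T$ are omitted. Impose
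$$\sum_{\alpha,\beta}\pi_{\alpha\beta}=1,\qquad\sum_{\alpha,\beta}\pi_{\alpha\beta}\operatorname{code}(\alpha,\beta)=z^0,$$
$$\sum_\zeta\xi_{\beta\zeta}=\sum_\alpha\pi_{\alpha\beta}\quad(\beta\in[Q]),\qquad\sum_{\beta,\zeta}\xi_{\beta\zeta}\,\zeta=z^2 .$$

A vertex of a cube is not a convex combination of other vertices. Hence $\pi$ is the indicator of one pair $(\alpha,\beta)$, and then $\xi$ is the indicator of $(\beta,z^2)$. The vector $z^1$ is unrestricted. So the system has exactly $N$ solutions $x^e$, indexed by $e=(\alpha,\beta,\eta,\zeta)$ with $z^1=\eta$ and $z^2=\zeta$. All of them are $0/1$ vectors.

**Step 3: the instances.** Let $\Sigma$ be the simplex of probability vectors $\lambda=(\lambda_e)$. Put
$$\tau_e=\tfrac12\big(1+\lambda_e/\|\lambda\|_\infty\big).$$
For each $\alpha\in[P]$ and $\eta\in\{0,1\}^{r_1}$, add the constraint
$$\sum_{\beta,\zeta}\tau_{(\alpha,\beta,\eta,\zeta)}\,\xi_{\beta\zeta}+\sum_{i:\eta_i=0}z^1_i+\sum_{i:\eta_i=1}(1-z^1_i)\ \ge\ \sum_\beta\pi_{\alpha\beta}.$$
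At $x^e$, the constraint indexed by the pair $(\alpha,\eta)$ of $e$ reads $\tau_e\ge1$. All the others hold, because either the right side is zero or the left side is at least one. Thus $x^e$ is feasible exactly when $\lambda_e=\|\lambda\|_\infty$.

We have used $P2^{r_1}+1+r_0+Q+r_2\le m$ constraints and $Q2^{r_2}+|\mathcal T|+r_0+r_1+r_2\le n$ variables. Pad with constraints $0\le1$ and with variables fixed at $0$. Declare further variables integer until there are $d$ of them, which does not change the feasible set. With objective $0$, this gives a continuous family $\theta(\lambda)\in\mathcal D$. Put $X=\theta(\Sigma)$.

There is a $\delta>0$ such that every $\delta$-solution of every $\theta(\lambda)$ has $\ell_\infty$-distance less than $1/2$ from some $x^e$ with $\lambda_e>0$. Otherwise, take counterexamples $(\lambda^{(j)},x^{(j)})$ with $\delta_j\to0$ and pass to a limit $(\lambda,x)$. Then $x$ is feasible for $\theta(\lambda)$, so $x=x^e$ with $\lambda_e>0$. For large $j$ we have $\lambda^{(j)}_e>0$ and $\|x^{(j)}-x^e\|_\infty<1/2$, a contradiction.

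**Step 4: counting outputs.** Suppose that continuous maps $F_1,\dots,F_K$ solve $(X,\delta)$. Then the relatively open sets
$$O_e=\big\{\lambda\in\Sigma:\ \lambda_e>0\ \text{ and }\ \|F_k(\theta(\lambda))-x^e\|_\infty<1/2\text{ for some }k\big\}$$
cover $\Sigma$. Shrink them to a closed cover. Since $O_e$ misses the facet $\{\lambda_e=0\}$, every face of $\Sigma$ is covered by the closed sets indexed by its vertices.

The Knaster–Kuratowski–Mazurkiewicz lemma [22] states that closed sets with this property have a common point. At that point, each of the $N$ vectors $x^e$ is at distance less than $1/2$ from some output. Distinct $0/1$ vectors need distinct outputs, so $K\ge N$.

This applies to the maps $F(\cdot,\omega_k)$ for every pool and every GNN $F$ with random features. Hence $\kappa^R(m,n,d)\ge N$. ∎
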